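# A Short Proof of the Submodularity Ratio Bound for Minimal Input Selection

Claude

*Autonomous unpublished manuscript*

*Abstract*— Liu et al. select inputs for a linear time-invariant system by reducing the sum of squared distances from its undesired eigenvectors to the controllability subspace. Their main theorem bounds the submodularity ratio of this metric from below by a sparse eigenvalue of the normalized Gram matrix of the controllability matrix. We give two independent, self-contained proofs. The first is a dimension count, which also shows that this eigenvalue is zero whenever it involves two or more inputs. The second is one chain of inequalities for a single projected vector. It proves a stronger bound, with smallest positive eigenvalues in place of smallest eigenvalues. The stronger bound is never zero, is attained by a three-state system, and gives a finite greedy guarantee whenever the selection problem is feasible.

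## I. INTRODUCTION

Feedback can move only those modes of a linear system that its inputs reach. Liu, Long, Clark, Lee, Bushnell, Kirschen, and Poovendran [1] therefore score an input set $S$ by the total squared distance $F(S)$ from the undesired eigenvectors to the controllability subspace. They add inputs greedily until $F(S)=0$.

Their guarantee rests on a spectral lower bound for the submodularity ratio of $F$ [1, Theorem 1]. The proof converts each distance into a regression statistic and then invokes a lemma of Das and Kempe [2]. That lemma is proved by an induction over residual covariance matrices.

This paper proves the theorem without those tools, by working in the state space instead of the space of regression coefficients. The contributions are the following.

- We prove [1, Theorem 1], as stated, by counting dimensions. The count shows that the stated bound is zero whenever its eigenvalue involves at least two inputs.
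- We prove a strictly positive bound that implies [1, Theorem 1] without using this degeneracy. The proof needs only Pythagoras' theorem, a Rayleigh quotient, and the Cauchy–Schwarz inequality. It has no matrix inverse, induction, or rank assumption.
- We deduce a finite greedy guarantee for feasible instances, and give systems on which the positive bound is an equality.

Section II compares earlier proofs, and Section III fixes notation. The proofs are in Section IV, followed by the example in Section V and conclusions in Section VI.

## II. RELATED WORK

The squared distance from a point to the span of selected vectors need not be supermodular [3], which motivates the use of the submodularity ratio of [2]. For the selection of single columns, [2, Lemma 2.4] bounds this ratio by a sparse eigenvalue. Its proof eliminates the selected variables one at a time, with one eigenvalue lemma for elimination and another for renormalization.

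The closest earlier results are in [4], [5], and [6]. In [4, Lemma 5], a similar inequality for single columns and several target vectors is stated in terms of pseudoinverse norms. The idea of using the smallest *positive* eigenvalue thus appears there. That proof projects the new columns away from the old ones, renormalizes them, and compares the singular values of the resulting matrix with those of the original.

In [5, Theorem 1], the ratio is bounded for general objectives under restricted strong concavity and smoothness. Two quadratic estimates in coefficient space compare the joint and individual gains with the squared norm of a gradient. The strong concavity constant is zero for linearly dependent columns, which is the situation here. Groups of columns are treated in [6], using a block inverse formula and the eigenvalue lemmas of [2]. The loss of a factor equal to the group size is also noted there.

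Our second proof keeps the intermediate quantity of [5] and [6], the sum of squared inner products between the columns and a residual. Its simplification is to read this quantity as a quadratic form on the column span. The passage to coefficients, the modified columns, and the auxiliary lemmas are then unnecessary. We have not found the dimension count noted in earlier work on input selection. None of the results above is used in our proofs.

## III. SYSTEM MODEL AND SELECTION METRIC

Consider $\dot x=Ax+Bu$, where $A\in\mathbb R^{n\times n}$ and $B$ has columns $b_1,\dots,b_p\in\mathbb R^n$. Let $\Omega=\{1,\dots,p\}$. The controllability subspace of $T\subseteq\Omega$ is
$$V_T=\operatorname{span}\{A^jb_s: s\in T,\ 0\le j<n\}.$$
Spans are taken in $\mathbb C^n$, since eigenvectors may be complex. We write $\Pi_T$ for the orthogonal projection onto $V_T$.

Let $v_i$ be eigenvectors of $A$ with eigenvalues $\lambda_i$. For a stability margin $\theta\ge0$, the metric of [1] is
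$$F(T)=\sum_{i:\ \mathrm{Re}(\lambda_i)\ge-\theta}\operatorname{dist}^2(v_i,V_T). \tag{1}$$
In [1], the margin is determined by the uncertainty, and $V_T$ is written in its standard equivalent form as the range of the controllability Gramian. Our proofs apply to any finite list of vectors $v_i$.

The gain from adding $S$ to $L$ is $\Delta_L(S)=F(L)-F(L\cup S)$. It is nonnegative and nondecreasing in $S$, because $V_T$ grows with $T$.

*Definition 1 (Submodularity ratio [2]):* For $U\subseteq\Omega$ and an integer $k\ge1$,
$$\gamma_{U,k}=\min_{\substack{L\subseteq U,\ S\subseteq\Omega\setminus L\\ |S|\le k}}\ \frac{\sum_{s\in S}\Delta_L(\{s\})}{\Delta_L(S)}. \tag{2}$$

A zero denominator forces a zero numerator, and we count such a quotient as $1$. Omitting these quotients instead could only raise the minimum.

Let $c_{s,j}$ be the vector $A^jb_s$ scaled to unit length. Zero vectors are left as they are, since only $\|c_{s,j}\|\le1$ is used. Let $H_T$ be the $n\times n|T|$ matrix with columns $c_{s,j}$ for $s\in T$ and $0\le j<n$. Following [1], set
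$$\bar C_T=\tfrac1nH_T^{\top}H_T,\qquad \bar C=\bar C_\Omega,\qquad \lambda_{\min}(\bar C,m)=\min_{|T|=m}\lambda_{\min}(\bar C_T),$$
where $m$ is read as $p$ if $m>p$. Thus $\bar C_T$ is a principal submatrix of $\bar C$ of order $n|T|$, as specified in [1, footnote 1].

## IV. PROOFS OF THE SUBMODULARITY RATIO BOUND

We first prove the theorem of [1] in its original form. We then prove the stronger bound and apply it to greedy selection.

### A. Proof by Dimension Count

*Theorem 1 ([1, Theorem 1]):* For every $U\subseteq\Omega$ and $k\ge1$,
$$\gamma_{U,k}\ \ge\ \lambda_{\min}(\bar C,k+|U|)\ \ge\ \lambda_{\min}(\bar C).$$

*Proof:* Each $\bar C_T$ is positive semidefinite, of order $n|T|$ and rank at most $n$. Hence
$$\lambda_{\min}(\bar C_T)=0\quad\text{whenever }|T|\ge2. \tag{3}$$
If $k,p\ge2$, the claim therefore reads $\gamma_{U,k}\ge0\ge0$, which holds because gains are nonnegative.

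If $k=1$ or $p=1$, every quotient in (2) equals $1$. The first inequality follows because $\lambda_{\min}(\bar C_T)$ is at most a diagonal entry of $\bar C_T$, hence at most $1/n$. The second is an identity for $p=1$, and its right side is zero for $p\ge2$. ∎

By (3), Theorem 1 says no more than monotonicity when $k,p\ge2$. Also, the inverse $\bar C_T^{-1}$ used in [1, Lemma 7] does not exist for $|T|\ge2$. The next argument does not use (3), and supplies the positive bound that a greedy guarantee needs.

### B. Proof of a Positive Bound by Projection

For nonempty $T$, let $\mu_T$ be the smallest positive eigenvalue of $\bar C_T$, with $\mu_T=1$ if $\bar C_T=0$. Define
$$\mu(m)=\min_{1\le|T|\le m}\mu_T .$$
Then $0<\mu(m)\le1$, where the upper bound holds because each $\bar C_{\{s\}}$ has trace at most $1$.

*Theorem 2:* For disjoint $L,S\subseteq\Omega$ with $T=L\cup S$ nonempty,
$$\mu_T\,\Delta_L(S)\ \le\ \sum_{s\in S}\Delta_L(\{s\}). \tag{4}$$
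Consequently, for every $U\subseteq\Omega$ and $k\ge1$,
$$\gamma_{U,k}\ \ge\ \mu(k+|U|)\ \ge\ \lambda_{\min}(\bar C,k+|U|)\ \ge\ \lambda_{\min}(\bar C). \tag{5}$$

*Proof:* Both sides of (4) are sums over the vectors $v_i$, so it suffices to treat $F(R)=\operatorname{dist}^2(v,V_R)$ for one vector $v$. Put
$$w=\Pi_Tv-\Pi_Lv,$$
which lies in $V_T$ and is orthogonal to $V_L$. For $L\subseteq R\subseteq T$ we have $\Pi_Rw=\Pi_Rv-\Pi_Lv$, so Pythagoras' theorem gives
$$F(L)-F(R)=\|\Pi_Rw\|^2. \tag{6}$$
Now
$$\mu_T\|w\|^2\ \le\ \frac1n\|H_T^{\top}w\|^2\ =\ \sum_{s\in S}\frac1n\sum_{j=0}^{n-1}|c_{s,j}^{\top}w|^2\ \le\ \sum_{s\in S}\|\Pi_{L\cup\{s\}}w\|^2. \tag{7}$$
The first step is the Rayleigh bound for $\frac1nH_TH_T^{\top}$ on its range $V_T$, since this matrix has the same positive eigenvalues as $\bar C_T$. The equality holds because $w\perp V_L$. The last step is Cauchy–Schwarz, since $c_{s,j}\in V_{L\cup\{s\}}$ and $\|c_{s,j}\|\le1$. By (6), the two ends of (7) are the two sides of (4).

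The first inequality in (5) follows because $|T|\le k+|U|$ in (2). The other two hold because $\mu_T\ge\lambda_{\min}(\bar C_T)$, and because enlarging a principal submatrix cannot increase its smallest eigenvalue. ∎

In (7), the number $n$ serves only as the number of columns per input. With one unit column per input and the factor $1/n$ removed, the same lines prove [2, Lemma 2.4] with its original constant. The argument therefore also replaces the external result on which [1] relies.

### C. Consequence for Greedy Input Selection

The algorithm of [1] starts from $S_0=\emptyset$ and forms $S_{j+1}$ by adding an input of largest gain to $S_j$. On a feasible instance, meaning $F(\Omega)=0$, it stops at the first $t$ with $F(S_t)=0$. If $F(\emptyset)=0$, it returns the empty set, which is optimal.

The guarantee in [1, Proposition 1] divides by $\lambda_{\min}(\bar C,2t)$, which is zero for $p\ge2$ by (3). The standard greedy recursion [7], used also in [1] and [4], turns Theorem 2 into a finite guarantee.

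*Proposition 1:* Suppose $F(\Omega)=0<F(\emptyset)$, and let $S^*$ be a smallest set with $F(S^*)=0$. Then
$$\frac{t-1}{|S^*|}\ \le\ \frac1{\mu(2t)}\,\log\frac{F(\emptyset)}{F(S_{t-1})}.$$

*Proof:* For $j<t$, apply (4) with $L=S_j$ and $S=S^*\setminus S_j$. Here $F(L\cup S)=0$, and $|L\cup S|\le2t$ because $|S^*|\le t$. No single gain exceeds the greedy gain, so
$$\mu(2t)\,F(S_j)\le|S^*|\,\bigl(F(S_j)-F(S_{j+1})\bigr).$$
Thus $F(S_{j+1})\le e^{-\mu(2t)/|S^*|}F(S_j)$. Apply this for $j=0,\dots,t-2$ and take logarithms, noting that $F(S_{t-1})>0$. ∎

## V. AN EXAMPLE WITH EQUALITY

This section shows that the first inequality in (5) can be attained. For $0<\phi\le\pi/4$ and $0\le\theta<1$, take
$$A=\begin{bmatrix}-1&0&0\\0&-1&2\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}\cos\phi&\cos\phi\\ \sin\phi&-\sin\phi\\0&0\end{bmatrix}.$$
The only undesired eigenvalue is $1$, with eigenvector $v=(0,1,1)^{\top}/\sqrt2$.

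Since $Ab_s=-b_s$, each input reaches only the line through $b_s$. The two inputs together reach the plane of the first two coordinates. Hence
$$\Delta_\emptyset(\{1\})=\Delta_\emptyset(\{2\})=\tfrac12\sin^2\phi,\qquad \Delta_\emptyset(\Omega)=\tfrac12 .$$
Moreover, $\mu_{\{1\}}=\mu_{\{2\}}=1$ and
$$\tfrac13H_\Omega H_\Omega^{\top}=BB^{\top}=\operatorname{diag}(2\cos^2\phi,\ 2\sin^2\phi,\ 0).$$
It follows that
$$\gamma_{\emptyset,2}=\mu(2)=2\sin^2\phi,\qquad\text{while}\qquad\lambda_{\min}(\bar C,2)=0 .$$
Equality thus occurs at every value in $(0,1]$. In particular, no positive lower bound on the ratio holds uniformly over all systems.

## VI. CONCLUSIONS

The submodularity ratio bound of [1] follows from a dimension count and, independently, from the chain (7). The second proof gives a positive constant for every system and a finite greedy guarantee for every feasible instance. This constant can be arbitrarily small, and the example of Section V shows that the true ratio can be equally small.
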